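# Sharp Thresholds for Fully-Dynamic $k$-center with Outliers and Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fully-dynamic $k$-center with $z$ outliers in general metrics when every optimal cluster is large. For this setting, Huang et al. (2026) obtain a constant ratio with $\tilde O(k^2/z)$ update time and $O(z)$ discarded points. They also state an $\Omega(k^2/z)$ lower bound, but its hard instances have small clusters. We determine the optimal number of distance evaluations per update, up to logarithmic factors, for every fixed ratio $\alpha$ other than 2 and 4. Let $z\ge k\ge2$, let every optimal cluster have at least $2z$ points, and allow $3z$ discarded points. The optimum is $\tilde\Theta(nk/z)$ for $1\le\alpha<2$, $\tilde\Theta(k^2/z)$ for $2<\alpha<4$, and $\tilde\Theta(k/z)$ for $\alpha>4$. With only $z$ discarded points, the three values are $\tilde\Theta(n)$, $\tilde\Theta(k)$ and $\tilde\Theta(k/z)$. These statements assume an oblivious adversary, a data size $n$ exceeding a fixed polynomial in $k$ and $z$, and at most $\sqrt n$ evaluations per query. Above ratio 2, the upper bounds also hold for running time, apart from $O(1)$ time per update. No bound depends on the aspect ratio.

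## 1. Introduction

The $(k,z)$-center problem asks for $k$ balls of minimum common radius that cover all but $z$ points of a metric dataset (Charikar et al., 2001). In its fully-dynamic version, points are inserted and deleted, and a query asks for good centers for the current set. Without outliers, Bateni et al. (2023) achieve ratio $2+\epsilon$ with update time linear in $k$, up to factors polylogarithmic in $n$ and the aspect ratio $\Delta$. They also show that $\Omega(k)$ is necessary.

With outliers, keeping a solution that discards only $z$ points available at all times costs $\Omega(z)$ per update (Chan et al., 2024). Most algorithms therefore discard more. With $(1+\epsilon)z$ discarded points, Chan et al. (2024) obtain ratio $14+\epsilon$ and Biabani et al. (2024) obtain $4+\epsilon$. Both have update time $\mathrm{poly}(k/\epsilon)\log\Delta$. Huang et al. (2026) remove the dependence on $\Delta$, with a larger constant ratio and $\tilde O(k^2/\epsilon^4)$ update and query time.

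Another line of work assumes that no optimal cluster is small, which makes uniform sampling effective (Meyerson et al., 2004). Huang, Liu & Ding (2021) show that when the clusters are sufficiently larger than $z$, a $c$-approximation on a small sample is a $(c+2)$-approximation on the whole input. Huang et al. (2026, Theorem 1.2) use this kind of compression dynamically. For clusters of size $\Omega(z)$, they obtain a constant ratio with $O(z)$ discarded points and $\tilde O(k^2/z)$ update time.

As evidence of near-optimality, they derive an $\Omega(k^2/z)$ update bound from the static lower bound of Grunau & Rozhoň (2022). However, the two bounds concern different inputs. In the hard instances, $k/2$ clusters share $\Theta(z)$ points, so the size assumption fails. This leaves open how fast an algorithm can be under the assumption, and whether the additive loss of 2 is necessary.

### 1.1. Our Contributions

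We answer both questions. The size assumption saves a further factor of $k$ at ratios above 4. At ratios below 4, it saves at most logarithmic factors.

An instance is *$s$-large* if it has an optimal solution whose clusters all contain at least $s$ points. An *$(\alpha,t)$-solution* covers all but $z+t$ points within $\alpha$ times the optimal radius. A lower bound on updates must account for queries, since an algorithm could postpone all its work until one arrives.

**Theorem 1.1.** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $s\ge1$, $z,t\ge0$ and $n\ge C_0(k(s+z+\ln k)+t)$. Suppose an algorithm returns an $(\alpha,t)$-solution with probability at least $1/2$ whenever the point set has size at most $n$ and is $s$-large throughout. Suppose that, after free preprocessing of the initial set, any sequence of at most $n$ updates and one query costs at most $nu+q$ expected distance evaluations.*

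*(a) If $\alpha<2$ and also $n\ge C_0k(s+z+t)\ln^3n$, then $u+\frac qn=\Omega\!\left(\frac{nk}{(t+k\log n)\log^2n}\right)$.*

*(b) If $\alpha<4$, then $u+\frac qn=\Omega\!\left(\frac{k^2}{t+k\log k}\right)$.*

*(c) For every finite $\alpha$, $u+\frac qn=\Omega\!\left(\frac{k}{s+t/k+\log k}\right)$.*

**Theorem 1.2.** *Fix $\gamma\in(0,1]$, and let $t=0$ or $t\ge2z$. Against an oblivious adversary, the following can be achieved with probability $1-O(n^{-2})$ per query. Update bounds are expected and amortized.*

*(a) A $(1,t)$-solution, with $\tilde O(n/(1+t/k))$ evaluations per update and none per query. Queries use exhaustive search.*

*(b) A $(2+\gamma,t)$-solution, with update time $O(1)+\tilde O(k/(1+t/k))$. The query time is $\tilde O(k^2(z+1)^6)$ if $t=0$, and $\tilde O(k^8)$ if $t\ge2z$.*

*(c) If the set is $s$-large at the query, a $(4+\gamma,2z)$-solution, which is a $(4+\gamma,0)$-solution when $s\ge2z$. The update time is $O(1)+\tilde O(k/s)$ and the query time is $\tilde O(k^2(1+z/s)^6)$.*

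Here $\tilde O$ hides powers of $\log n$ and constants depending on $\gamma$. The $O(1)$ terms pay for reading an update and involve no evaluations. Combining the theorems, and taking the better of (b) and (c) above ratio 4, gives the classification.

**Corollary 1.3.** *Let $k\ge2$, and suppose that either $t\ge2z$, or $t=0$ and $s\ge2z$. Fix $\alpha$, let $n\ge(k+s+z+t)^{20}$ be sufficiently large, and allow $\sqrt n$ evaluations per query. Against an oblivious adversary, the optimal expected amortized number of evaluations per update for $(\alpha,t)$-solutions on $s$-large inputs is*
$$
\tilde\Theta\!\left(\frac n{1+t/k}\right)\ \text{ if }1\le\alpha<2,\qquad
\tilde\Theta\!\left(\frac k{1+t/k}\right)\ \text{ if }2<\alpha<4,\qquad
\tilde\Theta\!\left(\frac k{s+t/k}\right)\ \text{ if }\alpha>4 .
$$

*Table 1.* Evaluations per update for $z=\Omega(k\log k)$. Our rows are Corollary 1.3 with $s=2z$ and $t\in\{2z,0\}$.

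| Ratio | Large clusters | $O(z)$ discarded | $z$ discarded | Ref |
|---|---|---|---|---|
| $O(1)$ | yes | $\tilde O(k^2/z)$ | – | Huang et al. (2026) |
| $O(1)$ | no | $\Omega(k^2/z)$ | – | Huang et al. (2026) |
| $\alpha>4$ | yes | $\tilde\Theta(k/z)$ | $\tilde\Theta(k/z)$ | This paper |
| $2<\alpha<4$ | yes | $\tilde\Theta(k^2/z)$ | $\tilde\Theta(k)$ | This paper |
| $1\le\alpha<2$ | yes | $\tilde\Theta(nk/z)$ | $\tilde\Theta(n)$ | This paper |

The results have three main consequences.

- The $\tilde O(k^2/z)$ bound for large clusters can be improved by a factor of $k$, and no further.
- Ratio 4 is a sharp threshold, also in the static setting. Take $u=t=0$ and $s=2z=\Theta(n/k)$ in Theorem 1.1(b). Any ratio below 4 then needs $\Omega(nk/\log k)$ evaluations, whereas $\tilde O(k^2)$ suffice above 4.
- Below ratio 2, a slack of $t$ outliers saves only a factor of about $1+t/k$. At that cost, the optimal radius itself is attainable.

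## 2. Preliminaries

Let $\delta$ be the distance, and let $\delta(p,C)=\min_{c\in C}\delta(p,c)$. An *evaluation* returns, in constant time, the distance between two points that have appeared so far, whether or not they have since been deleted. Each insertion uses a new name, and distinct points may coincide. The update sequence is fixed in advance, and $n$ is a known upper bound on the size of the current set $P$. Running times refer to a real RAM with hashing. Our algorithms treat an initial set as a sequence of insertions.

**Definition 2.1.** The optimal radius $L^*$ is the least $r$ such that some $C\subseteq P$ with $|C|\le k$ has $\delta(p,C)\le r$ for all points $p$ outside a set $\mathcal Z^*$ of size at most $z$. Assigning these points to nearest centers gives the *optimal clusters*. The set $P$ is *$s$-large* if, for some such choice, every cluster has at least $s$ points. An *$(\alpha,t)$-solution* is a set $C\subseteq P$ with $|C|\le k$ such that $\delta(p,C)>\alpha L^*$ for at most $z+t$ points.

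Our hard instances satisfy a stronger condition at the query: *every* optimal solution has $k$ clusters of size at least $s$, however ties are broken.

We use the Chernoff bounds in the following form. For a binomial variable $X$ and $M\ge0$,
$$
\begin{aligned}
\mathbb EX\ge M&\ \Longrightarrow\ \Pr[X\le M/2]\le e^{-M/8}\ \text{ and }\ \Pr[X\le 3M/4]\le e^{-M/32},\\
\mathbb EX\le M/2&\ \Longrightarrow\ \Pr[X>3M/4]\le e^{-M/24}.
\end{aligned}\tag{1}
$$

**Lemma 2.2.** *Consider a fixed initial set followed by at most $n$ random updates and one query. Suppose an event $\mathcal G$ of probability at least $0.9$ ensures that the set is $s$-large and has size at most $n$ throughout. Suppose also that every deterministic algorithm making at most $Q$ evaluations has $\Pr[\mathcal G\text{ and success}]\le0.3$. Then the algorithm in Theorem 1.1 has $nu+q\ge Q/10$.*

*Proof.* Suppose not, and stop the algorithm when it tries to exceed $Q$ evaluations. By Markov's inequality, it still succeeds with probability at least $0.4$ on each input in $\mathcal G$. Some fixing of its coins then gives $\Pr[\mathcal G\text{ and success}]\ge0.36$, a contradiction. $\square$

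**Roadmap.** Section 3 constructs the hard instances, and Section 4 describes the algorithms. Appendix A proves Theorem 1.1, and Appendices B–D prove Theorem 1.2.

## 3. Lower Bounds for Fully-Dynamic $(k,z)$-center with Large Clusters

### 3.1. Hiding Rare Points

Parts (b) and (c) use a principle from Grunau & Rozhoň (2022): if classifying one point takes $\Omega(k)$ evaluations, then rare points are expensive to find. Their rare points form small clusters. For part (b), we must instead place rare points inside large clusters, so that finding the bulk of a cluster does not help to cover them.

Both instances have $G=\lfloor k/2\rfloor\ge k/3$ *gadgets*, and points in different gadgets are at distance 10. Let $s'=s+z+1$. The initial set also contains $z$ *isolated* points and, if $k$ is odd, one *extra block* of $s'$ coincident points. Each isolated point, and the extra block, is at distance 10 from everything else.

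Each inserted point goes to a uniformly random gadget and is *marked* with probability $\theta$. Each gadget may also have a random *secret*. All these choices are independent. The distance between two points of one gadget depends only on their names and marks and, if one of them is marked, on the secret.

We strengthen the oracle as follows.

- An evaluation reports whether its two distinct points share a gadget.
- An inserted point is *opened* once it takes part in a positive answer, or in at least $G/2$ evaluations. The output points are opened at the end.
- Opening a point reveals its gadget and its mark. If it is marked, the secret is revealed too, and the gadget is called *spotted*.

This information determines every requested distance.

**Lemma 3.1.** *A deterministic algorithm making at most $Q$ evaluations spots at most $\theta(8Q/G+k)$ gadgets in expectation. Given the final transcript, the secrets of the other gadgets have their original distribution.*

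**The instance for ratios below 4.** Choose $\xi\in(0,1)$ with $\alpha<4-\xi$. A gadget is a weighted tree with its path metric.

- A hub $h$ is joined by unit edges to locations $b_1,\dots,b_{60}$.
- The secret is a uniform index $J\in\{1,\dots,60\}$. A location $c$ is joined to $b_J$ by an edge of length $1-\xi$.
- Each *tail* is a separate leaf, joined to $c$ by a unit edge.

Initially, each gadget has one point at $h$ and $s'$ points at each $b_j$. We then insert three batches of $N=\lfloor n/6\rfloor$ points. Unmarked points lie at $b_1$. Marked points lie at $h$ in the first batch, lie at $c$ in the second, and are tails in the third. Finally, we delete the initial hub points and issue the query. We set
$$\mu=100(t/k+\ln k),\qquad\theta=G\mu/N .$$

The optimal centers are $h$ and $c$, and the tails share a large cluster with $b_J$. A small sample finds all sixty locations $b_j$, but they look identical. Every wrong one is at distance $4-\xi$ from the tails.

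**The instance for arbitrary ratios.** A gadget has two locations $a$ and $e$ at distance 1, each initially holding $s'$ points. We insert $N=\lfloor n/6\rfloor$ points, placing marked ones at $e$ and unmarked ones at $a$. We then delete the initial points at $e$ and issue the query. Here $\mu=100(s+t/k+\ln k)$, and again $\theta=G\mu/N$.

Coincident points are only a convenience. Adding a sufficiently small constant to all distances between distinct points preserves the optimal solutions and both gaps.

### 3.2. Hiding a Cover

Below ratio 2, we use distances in $\{1,2\}$, as in the classical reduction from dominating set (Hsu & Nemhauser, 1979). Related query bounds for set cover appear in Indyk et al. (2018). Our instance must tolerate $t$ errors and still force the algorithm to examine about $nk/t$ rows of a matrix, at a cost of about $n$ each, up to logarithmic factors.

There are $k$ *groups*. Each has $m=\lfloor n/(8k)\rfloor$ *candidates* and $s+z+t+1$ *anchors*, and distances within a group are 1. The groups and $z$ isolated points form the initial set. Let
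$$
\nu=\left\lceil\frac{t+1}{k\ln n}\right\rceil,\qquad R=\left\lfloor\frac n{2\nu}\right\rfloor,\qquad \eta=\frac{32k\ln n}{R},\qquad\beta=\eta^{1/k}.
$$
Choose a set $K$ consisting of one independent uniform candidate from each group. Draw a binary matrix with $R$ independent rows and one column per candidate. The entries of a row are independently 0 with probability $\beta$, conditioned on the row having a 1 in some column of $K$.

For each row, insert $\nu$ *clients* at distance 1 from the candidates whose entries are 1. All other distances are 2. Then issue the query.

The conditioning removes an event of probability only $\eta$. A row therefore reveals very little about $K$ unless many of its entries in the columns $K$ are read.

**Lemma 3.2.** *Under the hypotheses of Theorem 1.1(a), there is $Q=\Omega(nk/(\eta\log^2n))$ such that every deterministic algorithm reading at most $Q$ entries outputs at least $k/2$ members of $K$ with probability at most $0.1$.*

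## 4. Matching Algorithms via Data Compression

To reach ratio $4+\gamma$ after compression, we need ratio $2+\gamma$ on the sample, although the sample may omit the optimal centers. We therefore compare against diameters.

A point set with positive integer weights is *$(k,w,\tau)$-coverable* if it is the union of $k$ sets of diameter at most $\tau$ and an *exceptional set* of weight at most $w$. Unweighted points have weight 1.

**Theorem 4.1.** *Fix $\gamma\in(0,1]$. A set $X$ of at most $n$ points can be maintained under oblivious updates in expected amortized time $\tilde O(k)$, with the following query guarantee. Let $D$ be the least value for which $X$ is $(k,w,D)$-coverable. A query takes time $\tilde O(k^2(w+1)^6)$ and, with probability $1-O(n^{-2})$, returns at most $k$ points of $X$ that cover all but $w$ points within distance $(1+\gamma)D$.*

Theorem 1.2(b) applies this structure to a sample of rate about $k/t$. Theorem 1.2(c) uses a rate of about $1/s$.

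### 4.1. The Static Algorithm

Algorithm 1 rounds greedily in order of fractional outlier values, following Chakrabarty et al. (2020). A failed rounding yields a violated inequality, as in the round-or-cut method of Chakrabarty et al. (2022). We use that inequality for a multiplicative update in the style of Littlestone (1988).

---

**Algorithm 1** Reweighted-Greedy$(Y,k,w,\tau)$

1. Cap the weights $a_v$ at $w+1$. Set $x_v=1/|Y|$ for all $v$, and $\lambda=1/(2(w+1)^3)$.
2. Scan $Y$ in nondecreasing order of $x_v$, starting from $I=\emptyset$. Assign $v$ to a member of $I$ within distance $\tau$ if one exists. Otherwise add $v$ to $I$ and assign it to itself. Fail if $|I|>k+w$.
3. Let $j=|I|-k$. If $j\le0$, return $I$.
4. Let $W_c$ be the weight assigned to $c\in I$, capped at $w+1$. If the $j$ smallest values $W_c$ sum to at most $w$, return the other $k$ members of $I$.
5. Let $W$ be the $j$-th smallest value $W_c$, and let $g=a-W\mathbf 1_I$. Set $x_v\leftarrow\min\{1,x_v(1-\lambda g_v)\}$ for all $v$.
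6. Fail if step 5 has run more than $2(w\ln|Y|+1)/\lambda$ times. Otherwise go to step 2.

---

**Lemma 4.2.** *For $k\ge0$, Algorithm 1 takes time $\tilde O((|Y|+1)(k+w+1)(w+1)^4)$. Any set it returns leaves weight at most $w$ beyond distance $\tau$. It does not fail if $Y$ is $(k,w,\tau)$-coverable.*

### 4.2. The Dynamic Algorithm

We use two layered structures, each with $\ell=\lceil3\ln n\rceil$ layers. Both follow the delayed rebuilding scheme of Bhattacharya et al. (2023) and Huang et al. (2026).

Each layer receives a set and passes a set to the next layer, and updates are processed from the first layer downward. When a layer is built, it records the size $N$ of its set and starts an *epoch*. Once that set has undergone more than $N/10$ insertions and deletions, the layer and all later layers are rebuilt with fresh coins. Consequently, the input of a layer and its epoch boundaries depend only on the updates and on the coins of earlier layers.

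**A Fixed Radius:** The first structure uses random greedy centers, as in Chan et al. (2018) and Bateni et al. (2023), but stops before it is likely to select an outlier. Fix $\tau$, let $B=40k(w+1)\ell$, and let $Y_1=Y$ be the dynamic set.

Layer $j$ is built starting from $I_j=\emptyset$. If $N\ge B$, it repeatedly adds a uniformly random point of $Y_j$ at distance more than $\tau$ from $I_j$. It stops when at most $N/2$ such points remain, or when $|I_j|=100k$. During the epoch, deleted points leave $I_j$ and are not replaced. At all times,
$$Y_{j+1}=\{y\in Y_j:\delta(y,I_j)>\tau\}.$$
Thus the points of $I=\bigcup_jI_j$ are pairwise more than $\tau$ apart, and $Y_{\ell+1}$ is exactly the set that they do not cover.

**Lemma 4.3.** *This structure takes $\tilde O(k(|Y|+1))$ time to build and $\tilde O(k)$ expected amortized time per update. Suppose that at a fixed time $Y$ is $(k,w,\tau)$-coverable, with a fixed exceptional set $Z$. With probability at least $1/2$, both $I\cap Z=\emptyset$ and $|Y_{\ell+1}|\le16B$.*

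**Choosing the Radii:** The second structure uses successive sampling (Mettu & Plaxton, 2004). As in Huang et al. (2026), each layer finds its own distance scale. We attach a short range of radii to that scale.

Layer $i$ holds a set $X_i$ of *items*. An item has a fixed location and represents a nonempty set of current points, whose size is its weight. The represented sets partition $X$, and $X_1$ consists of singletons. The layer is built as follows.

- If $N<40(w+1)$, set $\rho_i=0$ and form no groups.
- Otherwise, sample $\lceil20k\ln n\rceil$ items uniformly and independently. Let $\rho_i$ be the least radius at which they cover at least $N/2$ items. Group the covered items by nearest sampled item. Each nonempty group becomes one item of $X_{i+1}$, located at that sampled item.
- All other items, including those inserted during the epoch, pass to $X_{i+1}$ unchanged. A group is deleted when its last member is deleted.

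Let $\gamma'=\gamma/4$. If $\rho_i>0$, consider the radii
$$\tau=\rho_i(1+\gamma')^j,\qquad 0\le j\le\lceil\log_{1+\gamma'}(4\ell/\gamma')\rceil .$$
For each of them, we keep $\lceil2\log_2n\rceil$ independent fixed-radius structures on $X_i$. These ignore weights and are restarted with each epoch of layer $i$.

**Answering a Query:** For every fixed-radius structure with $|I|\le k$ and $|Y_{\ell+1}|\le16B$, run Algorithm 1 on the weighted set $Y_{\ell+1}$ with $k-|I|$ centers. If it succeeds, add $I$ to its answer. Also run Algorithm 1 on $X_{\ell+1}$, using binary search over 0 and the pairwise distances of that set.

For each answer obtained on some $X_i$ at radius $\tau$, replace every chosen item by a point it represents. This covers all but $w$ points of $X$ within the *certified radius* $\tau+2\sum_{j<i}\rho_j$. Return the answer with the smallest certified radius.

## 5. Conclusions and Discussions

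**Conclusions.** In the setting of Corollary 1.3, with large clusters and $O(z)$ discarded points for $z\ge k$, an update costs $k/z$ times $n$, $k$ or $1$, up to logarithmic factors. The transitions occur at ratios 2 and 4. The bound $k^2/z$ is the correct one between them, and the size assumption helps only above 4.

**Discussion of Limitations.** We do not determine the complexity at the two ratios 2 and 4 themselves. The lower bounds hold for every slack $t$, but we claim matching algorithms only in the regimes of Corollary 1.3. Below ratio 2, the upper bound counts evaluations and does not give polynomial query time.

Our query time for $s=\Omega(z)$ and ratio above 4 is $\tilde O(k^2)$. We do not match the $\tilde O(k^2/z)$ query time stated by Huang et al. (2026), which for large $z$ is less than the time needed to list $k$ centers. All our algorithms assume an oblivious adversary.

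## A. Proofs of the Lower Bounds

For large $C_0$, each instance has at most $n/2$ initial points, at most $n/2$ insertions, and at most $n$ updates. In both instances of Section 3.1, we also have $\theta\le1/60$.

### A.1. Proof of Lemma 3.1

Consider an evaluation involving an unopened inserted point $x$. Condition on the transcript and on all random choices except the gadget of $x$. The point has taken part in fewer than $G/2$ evaluations, all negative. Its gadget is therefore uniform among the more than $G/2$ gadgets that contain none of its earlier partners. So the answer is positive with probability at most $2/G$.

A positive answer opens at most two points, which accounts for at most $4Q/G$ openings in expectation. At most $4Q/G$ points take part in $G/2$ or more evaluations, and the output opens at most $k$ more.

The decision to open a point does not depend on its own mark. Hence each newly opened point is marked with conditional probability $\theta$, which proves the first claim. Changing the secrets of unspotted gadgets leaves the transcript unchanged, which proves the second. $\square$

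### A.2. Proof of Theorem 1.1(b)

Let $\mathcal G$ be the event that every gadget receives at least $\mu/2$ marked points in each batch. By (1), it fails with probability at most $3Ge^{-\mu/8}<0.1$.

**The size assumption.** Suppose $\mathcal G$ holds. A ball of radius below 1 contains at most one of the $60G>k$ locations $b_j$, and each of them holds more than $z$ points. Thus $L^*\ge1$ at all times.

Every gadget always has a point at $h$, and it receives a point at $c$ before any tail. Choose centers at $h$ and $c$, or at $h$ and $b_1$ while $c$ is empty. Add one center in the extra block if it exists, and discard the isolated points. The radius is 1, and every center is the unique nearest center of at least $s'$ points. So $L^*=1$ and the set is $s$-large throughout.

At the query, every optimal solution has this form. Each gadget needs a center, as does the extra block. A gadget with only one center must use $h$, which leaves its at least three tails uncovered. If there are $f$ such gadgets, then at most $f$ centers remain for isolated points, so at least $z+2f$ points are uncovered. Hence $f=0$. Every gadget then has exactly two centers, and these must cover all its points. This forces $h$ and $c$.

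**The cost of success.** Call a gadget *served* if it contains an output point that is marked or lies at $b_J$. In an unserved gadget, every tail is at distance at least $4-\xi>\alpha$ from the output. If $\mathcal G$ holds and fewer than $G/2$ gadgets are served, the number of uncovered points is at least
$$(z-k)+\frac G2\cdot\frac\mu2>z+t. \tag{2}$$

A served gadget is either spotted, or is unspotted and has an output point at $b_J$. Given the transcript, each output point in an unspotted gadget lies at $b_J$ with probability $1/60$. Lemma 3.1 and Markov's inequality give
$$
\Pr[\mathcal G\text{ and success}]\le\frac2G\left(\frac{8\theta Q}G+\theta k+\frac k{60}\right)\le\frac{16\theta Q}{G^2}+0.2. \tag{3}
$$
This is at most $0.3$ for $Q=G^2/(160\theta)=GN/(160\mu)$. Lemma 2.2 now gives $nu+q=\Omega(nk/\mu)$, as required. $\square$

### A.3. Proof of Theorem 1.1(c)

Let $\mathcal G$ be the event that every gadget receives at least $\mu/2$ marked points. By (1), $\Pr[\mathcal G]\ge0.9$.

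On $\mathcal G$, the non-isolated points always occupy exactly $k$ locations, each holding at least $\max\{s,2\}$ points. Hence $L^*=0$. Moving a center to an isolated point loses at least two points and gains one, so these locations are the only optimal clusters.

At the query, a location $e$ is covered at radius 0 only if a marked point of its gadget is output. That gadget is then spotted. By the count in (2), success requires at least $G/2$ spotted gadgets. Thus (3) holds again, and $nu+q=\Omega(nk/\mu)$. $\square$

### A.4. Proof of Lemma 3.2

We have $\eta=\Theta((t+k\ln n)/n)$. For large $C_0$, this gives $1/n\le\eta\le1/(32\ln^2n)$. Let
$$d=\lceil k/\ln(1/\eta)\rceil,\qquad H=\lfloor d/\eta\rfloor,\qquad\kappa=e^{-100},\qquad U=\kappa md/e,\qquad Q=UH/2 .$$
Then $k/\ln n\le d\le k$, $\beta^{d-1}\ge1/e$, and $R\eta^2=32\eta k\ln n\le d$. Moreover, $Q=\Omega(md^2/\eta)$ has the claimed order.

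Assume that no entry is read twice. A row becomes *deep* when $d$ of its entries in the columns $K$ have been read. Let $E$ be the event that more than $H$ rows become deep, or that the output contains at least $k/2$ members of $K$. Write $\mathbb P_1$ for the actual distribution, and $\mathbb P_0$ for the one in which the rows are not conditioned. We show that $\mathbb P_1(E)\le0.1$.

**Step 1: $E$ is very unlikely under $\mathbb P_0$.** Under $\mathbb P_0$, the execution is independent of $K$, so we may fix it. Any fixed set of $r$ columns contains at least $j$ members of $K$ with probability at most
$$\binom rjm^{-j}\le\left(\frac{er}{mj}\right)^j. \tag{4}$$

Let $r_x$ be the number of entries read in row $x$. At most $H/2$ rows have $r_x>U$. By (4), any other row is deep with probability at most $(\kappa r_x/U)^d\le\kappa^dr_x/U$. The expected number of deep rows of this second kind is thus at most $\kappa^dH/2$. By Markov's inequality, more than $H$ rows are deep with probability at most $\kappa^d$.

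Also by (4), the output contains at least $k/2$ members of $K$ with probability at most $(2e/m)^{k/2}$. For large $C_0$, this is at most $\kappa^k\le\kappa^d$. Hence $\mathbb P_0(E)\le2\kappa^d$.

**Step 2: the two distributions are close on a record that determines $E$.** In both models, given $K$, the $k$ entries of a row in the columns $K$ are exchangeable. We may therefore draw a $k$-bit string for each row, and hand out its bits in order as those entries are read. Call the first $d-1$ bits the *prefix* and the remaining bits the *suffix*.

Form a record consisting of:

1. the set $K$ and all entries outside the columns $K$;
2. all prefixes;
3. in order, the suffixes of the first $H$ rows to become deep, padded if there are fewer.

This record determines the execution until it ends or is about to make an $(H+1)$-st row deep. It therefore determines whether $E$ occurs. We bound the Kullback–Leibler divergence of its law under $\mathbb P_1$ from its law under $\mathbb P_0$, using the chain rule.

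The first part has the same law in both models.

A prefix has likelihood ratio $(1-V)/(1-\eta)$, where $V=\beta^{k-d+1}$ if the prefix is all zero, and $V=0$ otherwise. Under $\mathbb P_0$, we have $\mathbb EV=\eta$ and $\mathbb EV^2=\eta^2/\beta^{d-1}\le e\eta^2$. The divergence of one prefix is at most its $\chi^2$-divergence, which is $\operatorname{Var}(V)/(1-\eta)^2\le4\eta^2$.

The record so far determines which suffix is revealed next. Since rows are independent, that suffix has its conditional law given its own prefix. Its likelihood ratio is at most $1/(1-\beta^{k-d+1})\le1/(1-e\eta)$, so it contributes at most $4\eta$.

The total divergence is at most $4R\eta^2+4H\eta\le8d$. Data processing for the indicator of $E$ gives
$$\mathbb P_1(E)\ln\frac1{\mathbb P_0(E)}\le8d+\ln2 .$$
By Step 1, $\mathbb P_1(E)\le(8d+1)/(100d-1)<0.1$. $\square$

### A.5. Proof of Theorem 1.1(a)

At all times, $K$ covers every non-isolated point within distance 1. There are more than $k+z$ points and no two coincide, so $L^*=1$.

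The anchors of a group number more than $z+t$ and are at distance 2 from every point outside the group. Thus every optimal solution, and every $(\alpha,t)$-solution, has exactly one center in each group. In particular, every optimal cluster contains a whole group, so the set is $s$-large throughout. Such a solution covers no isolated point, and hence misses at most $t$ clients.

Fix $K$, and choose one candidate per group so that fewer than $k/2$ of them lie in $K$. A row is zero in all chosen columns with probability at least
$$\frac{\eta(1-\beta^{k/2})}{1-\eta}=\frac\eta{1+\sqrt\eta}\ge\frac\eta2 .$$
By (1), at least $\eta R/4=8k\ln n$ rows are missed, except with probability $n^{-2k}$. There are at most $n^k$ choices. So with probability at least $1-n^{-k}$, each of them misses at least $8\nu k\ln n>t$ clients. Using an anchor as a center cannot help, since anchors cover no clients.

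An evaluation reveals at most one matrix entry. By Lemma 3.2, an algorithm making at most $Q$ evaluations succeeds with probability at most $0.1+n^{-k}\le0.3$. Lemma 2.2 and $\eta=\Theta((t+k\ln n)/n)$ complete the proof. $\square$

## B. Analysis of the Static Algorithm

*Proof of Lemma 4.2.* Capping at $w+1$ does not change whether a total weight is at most $w$, so any returned set is valid. There are $\tilde O((w+1)^4)$ rounds, each taking time $\tilde O((|Y|+1)(k+w+1))$.

Suppose $Y$ is coverable with exceptional set $Z$. Each of the $k$ sets of diameter at most $\tau$ contains at most one member of $I$. Hence step 2 never fails, and $|I\cap Z|\ge j$.

If $v$ is assigned to $c$, then $x_v\ge x_c$. Whenever step 5 is reached, we therefore have
$$
\langle g,x\rangle\ge\sum_{c\in I}(W_c-W)x_c\ge\sum_{j\text{ smallest }W_c}(W_c-W)\ge w+1-jW .
$$
The middle inequality uses $0\le x_c\le1$. On the other hand, $\langle g,\mathbf 1_Z\rangle\le w-jW$. Thus $\langle g,x-\mathbf 1_Z\rangle\ge1$.

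Consider the potential
$$\Phi=\sum_{v\in Z}\ln(1/x_v)+\sum_{v\in Y}x_v .$$
It is nonnegative, and initially at most $w\ln|Y|+1$. We have $|g_v|\le w+1$, and $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. The multiplication in step 5 therefore changes $\Phi$ by at most
$$-\lambda\langle g,x-\mathbf 1_Z\rangle+\lambda^2w(w+1)^2\le-\lambda/2 .$$
Truncating at 1 cannot increase $\Phi$, because both $x$ and $x-\ln x$ are increasing for $x\ge1$. So the limit in step 6 is never exceeded. $\square$

## C. Analysis of the Dynamic Algorithm

### C.1. Proof of Lemma 4.3

Consider one epoch of layer $j$, and condition on the coins of earlier layers. This fixes the initial set of the epoch and all its arrivals and deletions. During the epoch, a point leaves $Y_j$ only when it is deleted from $Y$, because earlier layers gain no centers.

**Loads.** For an initial point $x$, let $\mathrm{load}(x)$ be the number of points newly covered when $x$ is picked, or 0 if it is never picked. We claim that
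$$\mathbb E\,\mathrm{load}(x)\le1. \tag{5}$$
Suppose $x$ lies in the uncovered set $\mathcal U$ before some pick, and $f$ points of $\mathcal U$ are within distance $\tau$ of $x$. This pick contributes $f/|\mathcal U|$ to the expected load of $x$. It also covers $x$ with probability exactly $f/|\mathcal U|$. Since $x$ becomes covered at most once, summing over picks proves (5).

A point that enters $Y_{j+1}$ during the epoch does so at most once. It either arrived in $Y_j$ during the epoch, or belongs to the load of a deleted point.

**Running time.** Let $A_j$ count the arrivals at layer $j$, other than through rebuilding, over $T$ updates. By (5), $\mathbb EA_{j+1}\le\mathbb EA_j+T$. Hence every layer sees $O(\ell T)$ changes in expectation.

Each point of $Y_j$ stores the number of members of $I_j$ within distance $\tau$, and each member lists the points that count it. Creating this information takes $O(k)$ time per point, which also pays for all later decrements.

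A rebuild triggered by $f>N/10$ changes involves at most $11f$ points per layer, and costs $O(\ell kf)$. The total expected time is therefore $O(k\ell^3T)$, in addition to the initial construction.

**Correctness.** Consider the current epoch of layer $j$. If $N<B$, there are no picks and $|Y_{j+1}|\le1.1B$.

Otherwise, at most $w+N/10\le N/8$ initial points lie in $Z$ or have since been deleted. Each pick is drawn from more than $N/2$ points, so it avoids these with probability at least $3/4$. At most $k$ picks can avoid them, since such picks lie in distinct sets of the cover. The expected number of picks is thus at most $4k/3$.

It follows that the limit of $100k$ picks is reached with probability at most $1/75$. It also follows that the expected number of picks in $Z$ is at most $(4k/3)(2w/B)$. Summing over layers gives $\Pr[I\cap Z\ne\emptyset]\le1/10$.

There have been at most $N/10$ arrivals and deletions in the epoch, so $|Y_j|\ge0.9N$. By (5), the conditional expectation of $|Y_{j+1}|$ is at most
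$$N/2+N/75+N/10\le0.7|Y_j| .$$
Combining the two cases gives $\mathbb E|Y_{j+1}|\le0.7\,\mathbb E|Y_j|+1.1B$. Since $0.7^\ell n\le1$, we obtain $\mathbb E|Y_{\ell+1}|\le4B$. By Markov's inequality, $|Y_{\ell+1}|>16B$ has probability at most $1/4$. A union bound finishes the proof. $\square$

### C.2. Proof of Theorem 4.1

**Running time.** Apart from rebuilds, an update inserts or deletes at most one item per layer, and changes at most one weight per layer. There are polylogarithmically many fixed-radius structures, and their inputs are independent of their coins. Rebuilding from layer $i$ takes $\tilde O(k(|X_i|+1))$ time, which we charge to the changes that triggered it. Lemma 4.3 then gives the update bound.

We always have $|X_{i+1}|\le\frac23|X_i|+O(k\log n+w)$, and hence $|X_{\ell+1}|=O(k\log n+w)$. A query makes polylogarithmically many calls to Algorithm 1, each on $\tilde O(k(w+1))$ items. Lemma 4.2 gives the query bound.

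**The scales are small enough.** Let $D'=(1+\gamma')D$. We claim that, with probability $1-O(n^{-2})$, every layer $i\le\ell$ satisfies the following at the query:
$$X_i\text{ is }(k,w,D')\text{-coverable}\ \Longrightarrow\ \rho_i\le D'. \tag{6}$$
Condition on earlier layers and fix a cover. We may assume $N\ge40(w+1)$, as otherwise $\rho_i=0$.

At most $N/8$ initial items of the epoch are exceptional or have been deleted. The sets of the cover that hold fewer than $N/(4k)$ initial items account for at most $N/4$ more. The sample hits each remaining set, except with probability $n^{-5}$. If it hits all of them, it covers at least $N/2$ items within distance $D'$. A union bound proves the claim.

**Some answer has a small certified radius.** Let $i$ be the first layer with $\rho_i>\gamma'D/(2\ell)$, or $i=\ell+1$ if there is none. Every point is within distance $\sum_{j<i}\rho_j\le\gamma'D/2$ of its item in $X_i$.

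Take a cover of $X$ with diameter $D$. Assign each item that represents a non-exceptional point to the set of one such point. The remaining items have total weight at most $w$. Thus $X_i$ is $(k,w,D')$-coverable.

If $i=\ell+1$, the least radius at which $X_i$ is coverable is 0 or a pairwise distance. Algorithm 1 succeeds at that radius and at all larger ones. Binary search therefore finds an answer with $\tau\le D'$.

If $i\le\ell$, then (6) gives $\rho_i\le D'\le4\ell\rho_i/\gamma'$. So some maintained radius $\tau$ lies in $[D',(1+\gamma')D']$. With probability at least $1-n^{-2}$, one copy at this radius satisfies the conclusion of Lemma 4.3. In that copy, the members of $I$ lie in distinct sets of the cover and cover those sets entirely. Hence $Y_{\ell+1}$ is $(k-|I|,w,\tau)$-coverable, and Algorithm 1 succeeds.

In both cases, the certified radius is at most $(1+\gamma')^2D+\gamma'D\le(1+\gamma)D$. $\square$

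## D. Data Compression: Proof of Theorem 1.2

Each inserted point joins a sample $S$ independently with probability $p$, and stays until it is deleted. Bookkeeping takes $O(1)$ expected time, and each update reaches $S$ with probability $p$.

Fix an optimal solution at the query. If $|S\cap\mathcal Z^*|\le w$, then $S$ is $(k,w,2L^*)$-coverable. Theorem 4.1, run with accuracy $\gamma/2$, then returns centers that leave at most $w$ points of $S$ beyond distance $(2+\gamma)L^*$. Its expected cost is $\tilde O(pk)$ per update of $P$.

### D.1. Parts (a) and (b)

We use the sampling argument of Charikar et al. (2003). Let $M=32(k+3)\ln n$. If $t\le M$, take $p=1$ and $w=z$, so that sampling causes no error. Otherwise $t\ge2z$, and we take $p=M/t$ and $w=\lfloor3M/4\rfloor$.

In the second case, let $r=L^*$ for part (a) and $r=(2+\gamma)L^*$ for part (b). By (1) and a union bound over center sets, the following hold with probability $1-O(n^{-2})$.

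- $|S\cap\mathcal Z^*|\le w$.
- Every $C\subseteq P$ with $|C|\le k$ that leaves more than $t$ points of $P$ beyond distance $r$ also leaves more than $w$ points of $S$ beyond distance $r$.

This proves correctness in part (b). The update bound follows from $p=\tilde O(1/(1+t/k))$. The query bounds follow because $w=z$ when $t=0$, and $w=O(k\log n)$ when $t\ge2z$.

For part (a), store all distances between $P$ and $S$. An insertion costs $|S|$ evaluations, plus at most $n$ if the point is sampled. This is $O(pn)$ in expectation. At a query, try every center set in $P$, and minimize the radius needed to cover all but $w$ points of $S$. The optimal centers show that this radius is at most $L^*$. The chosen set is therefore a $(1,t)$-solution. $\square$

### D.2. Part (c)

The final step follows Huang, Liu & Ding (2021) and Huang et al. (2026, Lemma 4.1). Let $M=96\ln n$. If $s\le M$, take $p=1$ and $w=z$, which gives a $(2+\gamma,0)$-solution. Otherwise, take
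$$p=M/s,\qquad\sigma=\max\{s,2z\},\qquad w=\lfloor3p\sigma/4\rfloor .$$
In both cases $p=\tilde O(1/s)$ and $w=O((1+z/s)\log n)$, which gives the time bounds.

Suppose $s>M$. By (1), with probability $1-O(n^{-2})$, we have $|S\cap\mathcal Z^*|\le w$, and every optimal cluster $P_j^*$ has more than $\frac34p|P_j^*|$ sampled points.

Call a cluster *missed* if none of its sampled points is within distance $(2+\gamma)L^*$ of the output. The missed clusters contain at most $w\le\frac34p\sigma$ sampled points, so their total size is less than $\sigma$. If $s\ge2z$, then $\sigma=s$ and no cluster is missed. Otherwise, the missed clusters contain fewer than $2z$ points.

Every other cluster has diameter at most $2L^*$ and has a point within distance $(2+\gamma)L^*$ of the output. All its points are therefore within distance $(4+\gamma)L^*$. Only $\mathcal Z^*$ and the missed clusters need to be discarded. $\square$
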